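# The Optimal Cost of Probability Matching in Model-Driven Lossless Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic coding turns a next-token predictor into a lossless compressor, provided that both ends use identical probabilities. When their logits may differ by $\varepsilon$, the PMATIC algorithm of Adler and Tang restores exact agreement by quantizing and sending helper bits. Its loss is bounded by $O(\ln K\sqrt{\varepsilon\ln(1/\varepsilon)})$ per token for a vocabulary of size $K$. We determine the least possible cost of such *probability matching*, up to absolute constants, for all $K\ge2$ and $\varepsilon\le1/16$. The cost is helper length plus Kullback–Leibler quantization loss, for long messages and the worst model; the parties share a random seed and read one logit vector per token. The optimum is $\Theta(\varepsilon^{2/3}\ln K)$ for $K\le1/\varepsilon$. It then grows roughly as $(\ln K)^{1/3}$, and it levels off at $\Theta(\sqrt\varepsilon)$ however large the vocabulary becomes. Our algorithm keeps PMATIC's random binary representation of tokens. Our lower bound holds even if the representation is chosen adaptively from the logits and the helper information depends on the whole message. It does not apply to codes that avoid agreeing on probabilities.

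## 1 Introduction

### 1.1 Model-Driven Compression and Probability Matching

A next-token model paired with arithmetic coding compresses a message to about its entropy [Witten et al. (1987)], and large language models make very strong compressors in this way [Delétang et al. (2024)]. The decoder, however, has to reproduce every probability exactly. The same network run on two machines often returns slightly different logits, and one wrongly decoded token ruins the rest.

Adler & Tang (2026a) proposed to repair this inside the coder. If the logits differ by at most $\varepsilon$, a little helper information lets both parties arrive at the same approximate probabilities. They call the task of doing so at least cost *probability matching*. Their algorithm, PMATIC, writes each of the $K$ tokens as a string of $\lceil\log_2K\rceil$ bits, its *longform*. It quantizes each next-bit probability and sends a helper bit saying whether that probability is near a bin boundary. Under a uniformity assumption on these probabilities, it loses $O(\sqrt{\varepsilon\ln(1/\varepsilon)})$ per longform bit.

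This leaves open whether the exponent, the logarithmic factor, or the growth with $K$ is necessary.

### 1.2 Earlier Work on Prediction Mismatch

The closest later work is Adler & Tang (2026b), which sharpens PMATIC's safety margins and optimizes non-uniform bins numerically for each message. Its objective function is the cost studied here. Signals for values near a quantization boundary also appear in learned codecs [Tian et al. (2023); Pang et al. (2024)] and in verifiable training [Srivastava et al. (2024)]. In information theory, requiring both ends to hold the same approximation is called common reconstruction [Steinberg (2009)]. We know of no earlier lower bound for probability matching, and of no upper bound for it that is independent of $K$ and vanishes with $\varepsilon$.

A code can also tolerate mismatch without matching probabilities. Hu & Tang (2026) send a probability range and an identifying prefix, using at least two bits for every token. The hashing code of Juba et al. (2011), studied further by Braverman & Juba (2018), can be applied to the whole message. It then loses only $O(\varepsilon)$ per token, but its decoder searches through exponentially many messages. Our lower bound shows that probability matching cannot attain that loss.

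### 1.3 Contributions

For $\varepsilon\le1/16$, in the setting of Section 2, we show that the optimal cost per token of a long message has the following order.

| Vocabulary size | Optimal cost |
|---|---|
| $\ln K\le\ln(1/\varepsilon)$ | $\varepsilon^{2/3}\ln K$ |
| $\ln(1/\varepsilon)\le\ln K\le\varepsilon^{-1/2}$ | $\varepsilon^{2/3}(\ln K)^{1/3}\ln^{2/3}\big(e/(\varepsilon\ln^2K)\big)$ |
| $\ln K\ge\varepsilon^{-1/2}$ | $\sqrt\varepsilon$ |

- *Algorithm:* Heavy-Token Matching attains these bounds for every model, with no uniformity assumption (Sections 3 and 4). With random longforms, the unlikely tokens split almost evenly at each bit, so it is enough to agree on the contribution of the likely ones.
- *Lower bound:* No matching scheme does better (Section 5). The proof uses two transport maps. One charges for each probability that is matched accurately. The other shows that a robustly agreed representation can adapt to only a few of the logits.

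The constants are not optimized, and we report no experiments.

## 2 Problem Statement

Let $\mathcal A$ be an alphabet of $K\ge2$ tokens. A model $M:\mathcal A^*\to\mathbb R^{\mathcal A}$ gives the encoder logits $u(i)=M(x(1)\dots x(i-1))$ and probabilities $p(i)=\operatorname{softmax}(u(i))$. The message $x(1)\dots x(n)$ is drawn from these probabilities. The decoder obtains arbitrary logits $v(i)$ with $\|v(i)-u(i)\|_\infty\le\varepsilon$. Computations after the logits are exact, and all maps are Borel.

Costs are in nats, and $\lesssim$ hides absolute constants. The binary Kullback–Leibler divergence satisfies

$$
(\arcsin\sqrt p-\arcsin\sqrt q)^2\le d(p\|q)\le\frac{(p-q)^2}{q(1-q)}.\tag{1}
$$

The right side is the $\chi^2$ bound. For the left side, Jensen's inequality gives $d(p\|q)\ge-2\ln\cos(\arcsin\sqrt p-\arcsin\sqrt q)$, and $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$.

### 2.1 Matching Schemes

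**Definition 1.** A *matching scheme* uses a shared random seed that is independent of the model and the message. The encoder, knowing the seed, the model and the whole message, sends a *helper string* $h$ from a prefix-free set.

Token $i$ is then identified by questions, starting from the candidate set $S=\mathcal A$. While $|S|>1$, a rule produces a *question* $(Q,\hat p)$ with $\emptyset\ne Q\subsetneq S$ and $\hat p\in(0,1)$. Whether $x(i)\in Q$ is arithmetic coded with probability $\hat p$, and $S$ becomes $Q$ or $S\setminus Q$. The rule may use the seed, $h$, all earlier tokens and answers, and the first $i$ logit vectors of the party running it.

The scheme is *$\varepsilon$-tolerant* if both parties produce the same questions whenever their logits differ by at most $\varepsilon$. Its *cost* is

$$
|h|\ln2+\sum_{i=1}^n\ \sum_{\text{questions for token }i}d\big(p(i)(Q\mid S)\,\big\|\,\hat p\big).
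$$

Let $C_n(\varepsilon,K)$ be the infimum over $\varepsilon$-tolerant schemes of $\sup_M\frac1n\mathbb E[\text{cost}]$.

If the encoder's questions depend on the message only through earlier tokens and answers, then the expected cost is the expected code length minus the entropy, up to $O(1)$ for the whole message. Both versions of PMATIC are matching schemes once their parameters and helper bits are placed in a separate stream. Their questions ask for successive longform bits.

### 2.2 The Optimal Cost

Define

$$
L=\min\{\ln K,\varepsilon^{-1/2}\},\qquad\Lambda=\min\Big\{L,\ \ln\frac e{\varepsilon L^2}\Big\},\qquad\Phi=\varepsilon^{2/3}L^{1/3}\Lambda^{2/3}.
$$

Then $\Phi$ has the order shown in the table, and $\varepsilon^{2/3}\lesssim\Phi\lesssim\sqrt\varepsilon$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $0<\varepsilon\le1/16$, $K\ge2$ and $n\ge1$,*

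$$
c\,\Phi\le C_n(\varepsilon,K)\le C\,\Phi+4/n.
$$

## 3 The Heavy-Token Matching Algorithm

The intuition for the value $\sqrt\varepsilon$ is as follows. Suppose that tokens of conditional probability below $\theta$ are treated as if they split evenly at every bit. This loses about $\theta$ over the whole longform. About $1/\theta$ tokens rise above $\theta$ before the true one is found, and tracking each costs about $\varepsilon$. The two losses balance at $\theta=\sqrt\varepsilon$.

Let $\ell=\lceil\log_2K\rceil$. The seed assigns longforms by a uniformly random injection $\mathcal A\to\{-1,+1\}^\ell$. Set

$$
\theta=\varepsilon^{2/3}L^{1/3}\le\sqrt\varepsilon,\qquad\phi(w)=\min\{w,\ w^2/\theta\}.
$$

At step $j=0,\dots,\ell-1$ of a token with distribution $p$, we use the following notation.

- $S_j$ is the set of tokens whose first $j$ longform bits agree with those of the true token.
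- For $k\in S_j$, $w_k=p_k/p(S_j)$ is its conditional probability and $\sigma_k$ is its next bit.
- $P=\sum_{\sigma_k=+1}w_k$, $\bar P=\min\{P,1-P\}$, and $A_\pm=\sum_{\sigma_k=\pm1}\phi(w_k)$.

The parties will agree on integers of the form $N=\lfloor G(z)+U\rfloor$. Here $z$ is one of the encoder's statistics, $G$ is nondecreasing, and $U$ is a fresh uniform variable on $[0,1)$ from the seed. We call this *rounding $z$ with $G$*.

### 3.1 The Encoder

A step in which all $\sigma_k$ are equal is skipped. Otherwise the encoder does the following.

1. It rounds $z=P/(1-P)$ with $G(z)=\operatorname{sgn}(\ln z)\min\{1,(|\ln z|-1)_+\}$, obtaining $N_0\in\{-1,0,1\}$.
2. If $N_0=0$, the step is *balanced*. The encoder rounds $A_+$ and $A_-$ with $G(z)=\varepsilon^{-1/3}z^{2/3}$, obtaining $N_+$ and $N_-$. The probability $\hat p$ of the bit $+1$ is the point of $[0.1,0.9]$ nearest to $\frac12+\frac{\sqrt\varepsilon}2\big(N_+^{3/2}-N_-^{3/2}\big)$.
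3. If $N_0\ne0$, the step is *skewed*, and $-N_0$ is the less likely bit. The encoder rounds $\bar P$ with $G(z)=(z/\varepsilon)^{1/3}$, obtaining $N_1$. The less likely bit gets probability $\min\{\varepsilon N_1^3,1/2\}$ if $N_1\ge1$, and $\varepsilon/t^2$ if $N_1=0$. Here $t$ counts the skewed steps of this token so far, including the present one.

An integer is *flagged* if $\lfloor G(e^{-8\varepsilon}z)+U\rfloor\ne\lfloor G(e^{8\varepsilon}z)+U\rfloor$. This has probability at most

$$
G(e^{8\varepsilon}z)-G(e^{-8\varepsilon}z).\tag{2}
$$

The helper string stores the parities of the flagged integers without saying which integers are flagged. For this we use a standard retrieval structure [Dietzfelbinger & Pagh (2008); Porat (2009)]. The seed gives each possible integer, indexed by position, step and type, an infinite random vector over $\mathbb F_2$. Let $D$ be the least length at which the vectors of the flagged integers are linearly independent. The encoder finds $b\in\mathbb F_2^D$ whose inner product with each of these truncated vectors is the required parity. It sends $h=1^D0\,b$.

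### 3.2 The Decoder

For each integer, the decoder computes its own version $z'$ of the statistic and the two values $\lfloor G(e^{\pm4\varepsilon}z')+U\rfloor$. If they coincide, it uses that value. Otherwise it reads a parity from $b$ and uses the value with that parity. It then forms $\hat p$ as the encoder does.

Each party makes one model call and $O(K)$ arithmetic operations per token, apart from the linear algebra over $\mathbb F_2$.

## 4 Analysis

### 4.1 Correctness

**Proposition 1.** *For $\varepsilon\le1/16$, Heavy-Token Matching is $\varepsilon$-tolerant.*

*Proof.* Suppose the parties have agreed so far. Their values of $w_k$, $\bar P$ and $P/(1-P)$ differ by factors of at most $e^{2\varepsilon}$, and their values of $A_\pm$ by at most $e^{4\varepsilon}$. So the encoder's integer lies between the decoder's two values.

Those values differ by at most one. Indeed, $G(e^{4\varepsilon}z')-G(e^{-4\varepsilon}z')$ is at most $8\varepsilon$ for $N_0$, and at most $2\varepsilon^{-1/3}\sinh(8\varepsilon/3)<1$ for the other integers. If the values differ, the integer is flagged, because $[e^{-4\varepsilon}z',e^{4\varepsilon}z']\subseteq[e^{-8\varepsilon}z,e^{8\varepsilon}z]$. Its stored parity then identifies it. ∎

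### 4.2 Compression Loss

Fix a context and let $X\sim p$ be the next token. Let $\mathcal F_j$ be generated by $S_j$ and the first $j$ bits of all longforms. Given $\mathcal F_j$, the token $X$ has law $w$ and is independent of the remaining bits. Two distinct tokens of $S_j$ have the same next bit with probability at most $1/2$. Hence, for $\mathcal F_j$-measurable $c_k\ge0$,

$$
\mathbb E\Big[\Big(\sum_k\sigma_kc_k\Big)^2\ \Big|\ \mathcal F_j\Big]\le\sum_kc_k^2.\tag{3}
$$

Let $W_j$ be the value of $w_X$ at step $j$, and let $R_j=(1-W_j)/W_j=p(S_j\setminus\{X\})/p_X$.

**Lemma 1.** *Given $\mathcal F_i$ and $X$, the expected number of steps $j\ge i$ with $R_j\in(r/2,r]$ is at most $4$, for every $r>0$.*

*Proof.* The sequence $R_j$ is nonincreasing, and $\mathbb E[R_j-R_{j+1}\mid\mathcal F_j,X]\ge R_j/2$. So the conditional expectation of $\sum_{j\ge i}R_j\mathbf 1[R_j\le r]$ is at most twice that of $\sum_{j\ge i}(R_j-R_{j+1})\mathbf 1[R_j\le r]$. The last sum is at most $r$. ∎

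**Proposition 2.** *For $\varepsilon\le1/16$ and every model, the expected cost of Heavy-Token Matching is at most $Cn\Phi+4$. Its expected code length exceeds the entropy of the message by $O(n\Phi+1)$.*

*Proof.* If $F$ integers are flagged, a union bound over linear combinations gives $\Pr[D>F+s]\le2^{-s}$ for integers $s\ge0$. Thus $\mathbb E|h|\le2\,\mathbb EF+5$. It suffices to bound the expected number of flags plus the expected divergence, for one token, by $O(\Phi)$.

*Balanced steps.* Here $|\ln(P/(1-P))|<2$, so $P\in[0.1,0.9]$ and every $w_k\le0.9$. Put $y_\pm=\varepsilon^{-1/3}A_\pm^{2/3}$. By (2), $N_\pm$ is flagged with probability $O(\varepsilon y_\pm)$. Also

$$
\mathbb E\big(\sqrt\varepsilon N_\pm^{3/2}-A_\pm\big)^2=\varepsilon\,\mathbb E\big(N_\pm^{3/2}-y_\pm^{3/2}\big)^2\lesssim\varepsilon y_\pm.
$$

For $y_\pm\ge1$ this follows from $|N_\pm-y_\pm|\le1$. For $y_\pm<1$ it holds because $N_\pm$ is Bernoulli with mean $y_\pm$.

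Next, $2P-1=A_+-A_-+\sum_k\sigma_k(w_k-\phi(w_k))$, and $0\le w-\phi(w)\le w\mathbf 1[w<\theta]$. By (1) and (3), the expected contribution of the balanced steps is at most a constant times

$$
\mathbb E\sum_j\sum_{w_k<\theta}w_k^2+\varepsilon^{2/3}\,\mathbb E\sum_ja_j^{2/3},\qquad a_j=\sum_{w_k\le0.9}\phi(w_k)\le1.\tag{4}
$$

For any $\psi\ge0$ we have $\sum_kw_k\psi(w_k)=\mathbb E[\psi(W_j)\mid\mathcal F_j]$. By Lemma 1, $W_j$ visits each set $(r/2,r]\cap(0,0.9]$ an expected $O(1)$ times. Summing over dyadic $r$, with all inner sums restricted to $w_k\le0.9$, gives

$$
\begin{aligned}
\mathbb E\sum_j\sum_{w_k<\theta}w_k^2&\lesssim\theta,\\
\mathbb E\sum_j\sum_{w_k\le s}\phi(w_k)&\lesssim\ln(es/\theta)&&(s\ge\theta),\\
\mathbb E\sum_j\sum_{w_k>s}\phi(w_k)^{2/3}&\lesssim\max\{s,\theta\}^{-1/3}&&(s\ge0).
\end{aligned}
$$

If $L=\varepsilon^{-1/2}$, then $\theta=1/L$. Subadditivity of $a\mapsto a^{2/3}$ and the third bound with $s=0$ give $\mathbb E\sum_ja_j^{2/3}\lesssim L^{1/3}$.

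Otherwise $\ell\le3L$. Split $a_j$ at $s=1/L\ge\theta$. Hölder's inequality for the lower part and subadditivity for the upper part give

$$
\mathbb E\sum_ja_j^{2/3}\lesssim\ell^{1/3}\ln^{2/3}\frac e{\theta L}+L^{1/3}\lesssim L^{1/3}\ln^{2/3}\frac e{\varepsilon L^2}.
$$

The sum is also at most $\ell$. In every case (4) is $O(\theta+\Phi)=O(\Phi)$.

*Skewed steps and flags of $N_0$.* In a skewed step put $y=(\bar P/\varepsilon)^{1/3}$. The integer $N_1$ is flagged with probability $O(\varepsilon y)$. If $N_1\ge1$, the divergence is at most $2\varepsilon(N_1^3-y^3)^2/N_1^3$ by (1). This contributes $O(\varepsilon y)$ in expectation, by the same two cases as above. If $N_1=0$, then $\bar P<\varepsilon$ and the divergence is at most $2\bar P\ln t+2\varepsilon/t^2$. So the step contributes $O(\varepsilon^{2/3}\bar P^{1/3}t+\varepsilon/t^2)$. The terms $\varepsilon/t^2$ sum to $O(\varepsilon)$.

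Define

$$
I_j=\mathbf 1\big[|2P-1|\ge1/5\big],\qquad\Delta_j=1-\sum_kw_k^2,\qquad\xi_j=I_j\Delta_j^{1/3}.
$$

We have $\bar P\le\Delta_j\le2(1-w_k)$ for every $k$, and every skewed step has $I_j=1$. The integer $N_0$ is flagged with probability at most $16\varepsilon$, and only if $1/2\le|\ln(P/(1-P))|\le5/2$. That probability is therefore $O(\varepsilon\xi_j)$. Since $\varepsilon^{2/3}\lesssim\Phi$, it remains to prove

$$
\mathbb E\sum_j\xi_j\sum_{i\le j}I_i=O(1).\tag{5}
$$

By (3), $\Pr[I_j=1\mid\mathcal F_j]\le25\sum_kw_k^2$. Hence $\mathbb E[\xi_j\mid\mathcal F_j]\lesssim\mathbb E[W_j(1-W_j)^{1/3}\mid\mathcal F_j]$. Moreover $W_j(1-W_j)^{1/3}\le\min\{R_j^{-1},R_j^{1/3}\}$. Lemma 1, the monotonicity of $R_j$ and Jensen's inequality give

$$
\mathbb E\Big[\sum_{j\ge i}\xi_j\ \Big|\ \mathcal F_i\Big]\lesssim\mathbb E\big[\min\{1,R_i\}^{1/3}\mid\mathcal F_i\big]\lesssim\mathbb E\big[(1-W_i)^{1/3}\mid\mathcal F_i\big]\le\Delta_i^{1/3}.\tag{6}
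$$

Given $\mathcal F_i$ and the bits $\sigma_k$ of step $i$, the next vector $w$ has mean equal to the current one. Since $\Delta^{1/3}$ is concave in $w$, we get $\mathbb E[I_i\Delta_{i+1}^{1/3}]\le\mathbb E\xi_i$. Using (6) twice, the left side of (5) is

$$
\sum_i\mathbb E\Big[\xi_i+I_i\sum_{j>i}\xi_j\Big]\lesssim\sum_i\mathbb E\xi_i\lesssim1.
$$

Finally, the encoder's questions depend on the message only through earlier tokens and answers. This gives the statement about code length. ∎

Propositions 1 and 2 prove the upper bound in Theorem 1.

## 5 The Lower Bound

We may assume $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. The remaining range follows because $C_n$ is nondecreasing in $\varepsilon$ and $\varepsilon^{2/3}\lesssim\Phi\lesssim1$.

### 5.1 The Hard Models

We make $K_0\le K$ of the tokens *active*, and put $L_0=\ln K_0$. Active token $k$ has weight

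$$
Y_k=1+\kappa\zeta_k,\qquad\zeta_k=e^{g_k},
$$

where the $g_k$ are i.i.d. Every other token has weight $1/K$. The logits are $\ln Y_k$, so they are $1$-Lipschitz in $g$. There are two cases.

- **Case A: $K<\varepsilon^{-2}$.** Take $K_0=\min\{K,\lfloor\varepsilon^{-1/2}\rfloor\}$, standard Gaussian $g_k$, and $\kappa=1$. Put $\mu=\varepsilon^{-1/3}$.
- **Case B: $K\ge\varepsilon^{-2}$.** Take $K_0=\min\{K,\lfloor e^{1/\sqrt\varepsilon}\rfloor\}$, standard logistic $g_k$, and $\kappa=1/L_0$. Thus $\Pr[\zeta_k>s]=1/(1+s)$, and the large weights follow a Zipf-like law. Put $y=\varepsilon L_0^2\le1$, $\Lambda_0=\ln(e/y)$ and $\mu=\Lambda_0^{2/3}y^{-1/3}$. Here $K_0\ge\varepsilon^{-2}$ and $\Lambda_0\le L_0$, so $1\le\mu\le\varepsilon^{-1/3}$.

In both cases $\Psi=\varepsilon\mu L_0$ satisfies $\Phi/5\le\Psi\le1$.

From now on, $|S|$ counts only the active tokens of $S$, while $Y(S)$ is the weight of all its tokens. Let $\pi$ be the law of $g$, and let $\chi(g)=K_0/Y(\mathcal A)\le1$.

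We claim that $\mathbb E_\pi\chi\ge1/20$. In Case A this follows from Jensen's inequality. In Case B, $\Pr[\max_k\zeta_k>4K_0]\le1/4$ and $\mathbb E\min\{\zeta_k,4K_0\}\le2L_0$. By Markov's inequality, $Y(\mathcal A)\le10K_0$ with probability at least $1/2$, which proves the claim.

Let $\mathbb Q$ be the law under which $g$ has density $\chi/\mathbb E_\pi\chi$ with respect to $\pi$, and $X$ is an independent uniform active token. Each active token has probability at least $\chi/K_0$ under the model. So the true law of $(g,X)$ dominates $\mathbb Q/20$.

### 5.2 Reduction to One Token

Fix the seed, a helper string, and all earlier tokens and logits. The rule then assigns a binary tree of questions to each $g$. The *transcript* $\tau=\tau(g,x)$ is the chain $\mathcal A=S_0\supset S_1\supset\dots\supset\{x\}$ of candidate sets, together with the probabilities $\hat p_j$ assigned to the discarded *blocks* $B_j=S_j\setminus S_{j+1}$. For a fixed transcript and any $g$, put

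$$
D_\tau(g)=\sum_jd\big(Y(B_j)/Y(S_j)\,\big\|\,\hat p_j\big).
$$

Call $(g,x)$ *stable* if $\tau(g',x)=\tau(g,x)$ whenever $\|g'-g\|_\infty<\varepsilon$. Define

$$
\Theta=\mathbf 1[\text{stable}]\,e^{-D_\tau(g)},\qquad\eta=1-\mathbb E_{\mathbb Q}\Theta.
$$

**Proposition 3.** *Every such assignment of trees has $\eta\gtrsim\Psi$.*

*Proof of the lower bound in Theorem 1, given Proposition 3.* Let the model ignore the tokens in its context and use an independent $g\sim\pi$ at each position. Let $\Theta_i^h$ be the value of $\Theta$ at position $i$ when the rule is run with helper string $h$. By Proposition 3 and domination, for each fixed $h$ the conditional mean of $\Theta_i^h$, given the seed and the earlier positions, is at most $1-c\Psi$.

For the string actually sent, tolerance makes every position stable. Hence

$$
e^{-\text{cost}}\le\sum_h2^{-|h|}\prod_{i=1}^n\Theta_i^h.
$$

By Kraft's inequality, $\mathbb Ee^{-\text{cost}}\le(1-c\Psi)^n$. By Jensen's inequality, $\mathbb E[\text{cost}]\ge cn\Psi$. The supremum over models is at least this average. ∎

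The rest of this section proves Proposition 3.

### 5.3 Two Consequences of Stability

Call a function $\rho\ge0$ *admissible* if there is a map $T$ with $\|Tg-g\|_\infty<\varepsilon$ and

$$
\int f(Tg)\rho(g)\,d\pi\le\int f\,d\pi\qquad\text{for all }f\ge0.
$$

**Lemma 2.** *If $\rho_\tau$ is admissible for each transcript $\tau$, then $\mathbb E_{\mathbb Q}[\mathbf 1[\text{stable}]\,\rho_\tau(g)]\le e^\varepsilon$.*

*Proof.* Fix $x$. Let $O_\tau$ be the closed set of $g$ that are stable with transcript $\tau$, and let $O_\tau^+$ be its open $\varepsilon$-neighborhood. The sets $O_\tau^+$ are disjoint, so only countably many are nonempty. Since $\chi(g)\le e^\varepsilon\chi(Tg)$, admissibility with $f=\chi\mathbf 1_{O_\tau^+}$ gives

$$
\int_{O_\tau}\rho_\tau\chi\,d\pi\le e^\varepsilon\int_{O_\tau^+}\chi\,d\pi.
$$

Sum over $\tau$, divide by $\mathbb E_\pi\chi$, and average over $x$. ∎

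The first consequence charges for accurate probabilities. Fix $\tau$. For some of its steps $j$, choose parameters

$$
\theta_j\ge0\quad(\theta_j=0\text{ in Case A}),\qquad m_j\ge1,\qquad0<\gamma_j\le\min\{1/5,\ \varepsilon\sqrt{m_j}/2\}.\tag{7}
$$

An active token $k\in B_j$ is *marked* if $\zeta_k>\theta_j$. Put

$$
A_j=\kappa\sum_{\text{active }k\in B_j}(\zeta_k-\theta_j)_+,\qquad s_j=\frac{A_j}{Y(S_j)}\sqrt{\frac{Y(S_{j+1})}{Y(B_j)}}.
$$

A chosen step is *live* at $g$ if it has at most $m_j$ marked tokens and $s_j^2>900\,m_j\gamma_j$. Let $\Gamma_\tau(g)$ be the sum of $\gamma_j$ over the live steps.

**Lemma 3.** *The function $\exp(\Gamma_\tau-D_\tau)$ is admissible. Consequently $\mathbb E_{\mathbb Q}\min\{\Gamma_\tau(g),1\}\le2\eta+2\varepsilon$.*

*Proof.* Under $\pi$, condition on which tokens are marked and on all unmarked coordinates. For marked $k\in B_j$, the variables $z_k=\ln\frac{\zeta_k-\theta_j}{1+\theta_j}$ are then independent, with the original law of $g_k$. In Case B this follows from the formula for $\Pr[\zeta_k>s]$.

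Condition also on the differences of the $z_k$ within each block, and on all coordinates of blocks with more than $m_j$ marks. Each block with between $1$ and $m_j$ marks is left with one free variable $t_j$, the value $z_k$ of its first marked token. The $t_j$ are independent, with densities $e^{-V_j}$. We have $|V_j''|\le m_j$, since the Gaussian and logistic log-densities have second derivatives bounded by $1$ in absolute value. Each $g_k$ is $1$-Lipschitz in its $t_j$.

Fix the variables $t_i$ with $i>j$, and hence $Y(S_{j+1})$. As $t=t_j$ varies, $A_j$ is proportional to $e^t$, while $Y(B_j)-A_j\ge0$ is constant. Let $\varphi(t)=\arcsin\sqrt{Y(B_j)/Y(S_j)}$. Differentiating gives

$$
\varphi'=\frac{s_j}2,\qquad(\ln s_j)'=1-\frac{A_j}{2Y(B_j)}-\frac{A_j}{Y(S_j)}\in[-1,1].
$$

Write $d_j(t)$ for the $j$th term of $D_\tau$. We construct an increasing bi-Lipschitz map $T_j$, moving points by at most $\varepsilon/2$, such that almost everywhere

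$$
\ln T_j'(t)-V_j(T_j(t))+V_j(t)\ge\gamma_j\mathbf 1[j\text{ is live at }t]-d_j(t).\tag{8}
$$

If $d_j(t)\ge\gamma_j$ at every live $t$, the identity works. Otherwise the live points with $d_j<\gamma_j$ form a nonempty open set. Let $t^*$ be its first rational point in a fixed enumeration.

For $|t-t^*|\ge1/(4\sqrt{m_j})$, the bounds on the derivatives give

$$
|\varphi(t)-\varphi(t^*)|\ge\frac{e^{-1/4}s_j(t^*)}{8\sqrt{m_j}}\ge\frac52\sqrt{\gamma_j}.
$$

By (1), $|\varphi(t^*)-\arcsin\sqrt{\hat p_j}|<\sqrt{\gamma_j}$, and so $d_j(t)\ge2\gamma_j$ for such $t$. Lemma 7 in the Appendix gives a map for which the left side of (8) is at least $-\gamma_j$ at these $t$ and at least $\gamma_j$ at the others. This proves (8).

Let $T$ apply each $T_j$ to $t_j$, using the original values of the later variables. Changing variables one at a time, in increasing order of $j$, gives

$$
\int f(Tt)\prod_jT_j'(t_j)\,e^{-V_j(T_j(t_j))}\,dt=\int f(t)\prod_je^{-V_j(t_j)}\,dt.
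$$

Steps without a free variable are not live and have $d_j\ge0$. So (8) proves admissibility, after averaging over the conditioning.

Lemma 2 now gives $\mathbb E_{\mathbb Q}[\Theta e^{\Gamma_\tau}]\le e^\varepsilon\le1+2\varepsilon$. Since $0\le\Theta\le1$, we have $\Theta e^{\Gamma_\tau}\ge2\Theta-1+\min\{\Gamma_\tau,1\}$, which gives the second claim. ∎

The blocks depend on $g$, so a scheme might try to choose them to avoid live steps. The second consequence limits this. It is in the spirit of Austin (2013), who showed that sets separated in $\ell_\infty$ can be nearly separated using few coordinates. The proof uses the triangular map of Rosenblatt (1952) and Knothe (1957).

**Lemma 4.** *In Case B, suppose each $f_\tau$ takes values in $[0,1]$ and changes by at most $\varepsilon$ when one coordinate of $g$ is changed arbitrarily. Write $\pi(f_\tau)=\int f_\tau\,d\pi$, with $\tau$ held fixed. Then*

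$$
\mathbb E_{\mathbb Q}f_\tau(g)\ge\mathbb E_{\mathbb Q}\pi(f_\tau)-5\eta-8\varepsilon.
$$

*Proof.* The function $\rho_\tau=1+(\pi(f_\tau)-f_\tau)/4$ is a probability density with respect to $\pi$. Changing one coordinate changes it by a factor of at most $e^{\varepsilon/3}$. Under $\rho_\tau\pi$, the conditional density of $g_k$ given $g_1,\dots,g_{k-1}$ is therefore within a factor $e^{\varepsilon/3}$ of the logistic density.

Let $F_k$ be the conditional distribution function, evaluated at $g_k$, and put $(Tg)_k=\ln(F_k/(1-F_k))$. The $F_k$ are independent and uniform under $\rho_\tau\pi$, so $T$ sends this law to $\pi$. The log-odds of the logistic distribution function at $g_k$ equal $g_k$, so $\|Tg-g\|_\infty\le2\varepsilon/3$. Thus $\rho_\tau$ is admissible.

Instability has probability at most $\eta$. By Lemma 2, the stable pairs contribute at most $4(\eta+2\varepsilon)$ to $\mathbb E_{\mathbb Q}[\pi(f_\tau)-f_\tau(g)]$. The unstable pairs contribute at most $\eta$. ∎

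### 5.4 The Path to a Uniform Token

Put $\alpha_j=|B_j|/|S_j|$. Call step $j$ *eligible* if $|S_j|\ge\sqrt{K_0}$ and $0<\alpha_j\le1/2$. For such a step let $\beta_j=\alpha_j\ln(1/\alpha_j)$, and let $\Sigma$ be the sum of these $\beta_j$. Note that

$$
\beta_j\le\alpha_jL_0,\qquad\beta_j\le2\alpha_j^{4/5}\le2\alpha_j^{2/3}.\tag{9}
$$

Put $b_k=Y_k+1/\zeta_k$ for active tokens in Case A, and $b_k=Y_k$ otherwise. Fix a large constant $H$. Call a set $S$ *overweight* if $b(S)>H|S|$. Let $\mathcal E$ be the event that no $S_j$ is overweight.

**Lemma 5.** *Under $\mathbb Q$,*

$$
\mathbb E\min\{\Sigma,L_0\}\ge\frac{L_0}{18},\qquad\mathbb Q(\mathcal E^c)\le\frac{60}H,\qquad\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j:\,B_j\text{ overweight}}\alpha_j\Big]\le\frac{60}H.
$$

*Proof.* Fix $g$, and hence the tree. Consider a node with $|S_j|\ge\sqrt{K_0}$ whose smaller child holds a fraction $\alpha$ of its active tokens. The expected decrease of $\ln|S_j|$ is the binary entropy of $\alpha$, which is at most $2\alpha\ln(1/\alpha)$. Let $\Sigma_j$ be the part of $\Sigma$ collected before step $j$. Its expected increase is at least $\frac12\alpha\ln(1/\alpha)$.

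So $\ln|S_j|+4\Sigma_j$ is a submartingale up to the first time $J$ at which $|S_J|<\sqrt{K_0}$ or $\Sigma_J\ge L_0$. At that time $\ln|S_J|\le(L_0+\Sigma_J)/2$, and so $\mathbb E\Sigma_J\ge L_0/9$. Also $\Sigma_J\le L_0+1/e\le2L_0$, so $\min\{\Sigma,L_0\}\ge\Sigma_J/2$. This gives the first bound.

The maximal overweight nodes are disjoint, so together they hold at most $b(\mathcal A)/H$ active tokens. Given $g$, the probability of $\mathcal E^c$ is therefore at most $b(\mathcal A)/(HK_0)$.

On $\mathcal E$, an overweight block is a maximal overweight node $B$. Its parent $S$ is visited with probability $|S|/K_0$, and $B$ then contributes at most $|B|/|S|$. So the third expectation, given $g$, is also at most $b(\mathcal A)/(HK_0)$.

Finally, $\mathbb E_{\mathbb Q}Y(\mathcal A)=K_0/\mathbb E_\pi\chi\le20K_0$, and in Case A we have $\mathbb E_{\mathbb Q}[1/\zeta_k]\le20\sqrt e$. Hence $\mathbb E_{\mathbb Q}b(\mathcal A)\le60K_0$. ∎

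An eligible step has $Y(S_{j+1})\ge|S_j|/2$. If also $Y(S_j)\le H|S_j|$, then

$$
s_j^2\ge\frac{A_j^2}{2H^2|S_j|\,Y(B_j)}\ge\frac{A_j^2}{2H^3|S_j|^2}.\tag{10}
$$

### 5.5 Proof of Proposition 3

In each case we choose $H$ first, then a small $c_1=c_1(H)$, and finally $\varepsilon_0$.

**Case A.** For each eligible step take

$$
\theta_j=0,\qquad m_j=\mu^2\alpha_j^{4/3},\qquad\gamma_j=c_1\varepsilon\mu\alpha_j^{2/3}.
$$

Since $\mu^2\ge K_0^{4/3}$, we have $m_j\ge|B_j|\ge1$, and (7) holds.

Suppose neither $S_j$ nor $B_j$ is overweight. The Cauchy–Schwarz inequality gives $A_j\ge|B_j|/H$, so $s_j^2\ge\alpha_j^2/(2H^5)$ by (10). Since $m_j\gamma_j=c_1\alpha_j^2$, the step is live when $c_1$ is small. By (9) and $\Psi\le1$,

$$
\min\{\Gamma_\tau,1\}\ge\frac{c_1\varepsilon\mu}2\,\mathbf 1_{\mathcal E}\Big(\min\{\Sigma,L_0\}-L_0\sum_{j:\,B_j\text{ overweight}}\alpha_j\Big).
$$

Lemmas 3 and 5 give $2\eta+2\varepsilon\ge\frac{c_1}2\Psi\big(\frac1{18}-\frac{120}H\big)$. Take $H$ large. Since $\Psi\gtrsim\varepsilon^{2/3}$, we get $\eta\gtrsim\Psi$ for small $\varepsilon_0$.

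**Case B.** We use the following estimate for a fixed block, proved in Appendix A.2.

**Lemma 6.** *There are an absolute constant $c_2\in(0,1]$ and, for each $H\ge1$, a constant $c_1\in(0,1]$ with the following property. For each eligible step there are parameters satisfying (7), and a function $f_j\in[0,\Psi]$ of the coordinates in $B_j$, such that:*

1. *changing one coordinate changes $f_j$ by at most $\varepsilon$;*
2. *$\pi(f_j)\ge c_2\varepsilon\mu\beta_j$;*
3. *$\gamma_j\ge c_1f_j$, and the step is live whenever $f_j>0$ and $Y(S_j)\le H|S_j|$.*

Put $f_\tau=\min\{\Psi,\sum_jf_j\}$. The blocks are disjoint, so $f_\tau$ satisfies the hypothesis of Lemma 4, and the $f_j$ are independent under $\pi$. Since $f_\tau/\Psi\ge1-\prod_j(1-f_j/\Psi)$,

$$
\pi(f_\tau)\ge\Psi\Big(1-e^{-\sum_j\pi(f_j)/\Psi}\Big)\ge\frac{c_2\varepsilon\mu}2\min\{\Sigma,L_0\}.
$$

By Lemma 5, $\mathbb E_{\mathbb Q}\pi(f_\tau)\ge c_2\Psi/36$. On $\mathcal E$ we have $\min\{\Gamma_\tau,1\}\ge c_1f_\tau$. Lemmas 3, 4 and 5 therefore give

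$$
2\eta+2\varepsilon\ge c_1\Big(\frac{c_2\Psi}{36}-\frac{60\Psi}H-5\eta-8\varepsilon\Big).
$$

Choose $H$ with $60/H\le c_2/72$. Again $\eta\gtrsim\Psi$ for small $\varepsilon_0$. This proves Proposition 3 and completes the proof of Theorem 1. ∎

## 6 Future Work

Theorem 1 gives the order of the cost but not its leading constant. At the parameters $\varepsilon=0.02$ and $K=128{,}256$ used by Adler & Tang (2026a), $\ln K$ already exceeds $\varepsilon^{-1/2}$. Whether ignoring unlikely tokens helps there in practice depends on constants, and would need tuning and experiments.

Our algorithm uses the logit bound directly. The original PMATIC tolerates the weaker assumption of conditional total variation distance at most $\varepsilon/2$. The lower bound carries over to that setting, but we have not shown that the upper bound does. The cost of exact agreement under random mismatch is also outside our analysis.

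## References

- A. Adler and J. Tang. Synchronizing probabilities in model-driven lossless compression. ICLR, 2026a. arXiv:2601.10678.
- A. Adler and J. Tang. Efficient mismatch-tolerant coding for model-driven compression. ICML, 2026b. arXiv:2612.14170.
- T. Austin. On the failure of concentration for the $\ell_\infty$-ball. arXiv:1309.3315, 2013.
- M. Braverman and B. Juba. The price of uncertain priors in source coding. arXiv:1811.08976, 2018.
- G. Delétang et al. Language modeling is compression. ICLR, 2024.
- M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. ICALP, 2008.
- C. Hu and J. Tang. A model-driven lossless compression algorithm resistant to mismatch. arXiv:2601.17684, 2026.
- B. Juba, A. T. Kalai, S. Khanna, and M. Sudan. Compression without a common prior: an information-theoretic justification for ambiguity in language. Innovations in Computer Science, 2011.
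- H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4, 1957.
- J. Pang, M. A. Lodhi, J. Ahn, Y. Huang, and D. Tian. Towards reproducible learning-based compression. arXiv:2410.09872, 2024.
- E. Porat. An optimal Bloom filter replacement based on matrix solving. CSR, 2009.
- M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.
- M. Srivastava, S. Arora, and D. Boneh. Optimistic verifiable training by controlling hardware nondeterminism. arXiv:2403.09603, 2024.
- Y. Steinberg. Coding and common reconstruction. *IEEE Transactions on Information Theory*, 55, 2009.
- K. Tian et al. Towards real-time neural video codec for cross-platform application using calibration information. arXiv:2309.11276, 2023.
- I. H. Witten, R. M. Neal, and J. G. Cleary. Arithmetic coding for data compression. *Communications of the ACM*, 30, 1987.

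## A Appendix

### A.1 A One-Dimensional Expanding Map

**Lemma 7.** *Let $V\in C^2(\mathbb R)$ satisfy $|V''|\le m$, where $m\ge1$. Let $0<\gamma\le1/5$ and $t^*\in\mathbb R$. There is an increasing bi-Lipschitz map $T$ with $|T(t)-t|\le\gamma/\sqrt m$ such that, almost everywhere,*

$$
\ln T'(t)-V(T(t))+V(t)\ge\begin{cases}\gamma&\text{if }|t-t^*|<1/(4\sqrt m),\\-\gamma&\text{otherwise.}\end{cases}
$$

*Proof.* Let $\operatorname{cl}$ denote clipping to $[-1,1]$, and set

$$
T(t)=t+\frac\gamma{2\sqrt m}\Big[\operatorname{cl}\big(4\sqrt m\,(t-t^*)\big)-\operatorname{cl}\big(V'(t)/\sqrt m\big)\Big].
$$

This map is Lipschitz and moves points by at most $\gamma/\sqrt m$. Inside the stated interval $T'\ge1+3\gamma/2$, so $\ln T'\ge5\gamma/4$. Outside it $T'\ge1-\gamma/2$, so $\ln T'\ge-3\gamma/4$.

With $a=|V'(t)|/\sqrt m$, we have

$$
(T(t)-t)V'(t)\le\frac\gamma2\,a\,(1-\min\{a,1\})\le\frac\gamma8.
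$$

Taylor's theorem then gives $V(T(t))-V(t)\le\gamma/8+\gamma^2/2\le\gamma/4$. ∎

### A.2 Full Proof of Lemma 6

Write $N=|B_j|$ and $\alpha=\alpha_j$. We will choose $\nu\in(0,N]$ and set $1+\theta_j=N/\nu$. For active $k\in B_j$, put $r_k=(\zeta_k-\theta_j)_+/(1+\theta_j)$. Under $\pi$ these variables are independent, and

$$
\Pr[r_k>s]=\frac\nu{N(1+s)}\quad(s\ge0),\qquad A_j=\frac N{\nu L_0}\sum_kr_k.
$$

In particular, $\nu$ is the expected number of marked tokens.

**Large blocks: $\alpha\ge\mu^{-5/4}$.** Take $\nu=\mu^2\alpha^{4/3}$. Then $\nu\ge\mu^{1/3}\ge1$ and $\nu\le\mu^2\alpha\le\sqrt{K_0}\,\alpha\le N$.

Let $Z_0$ be the number of marked tokens, and let $Z_1=\sum_k\min\{r_k,\sqrt\nu\}$. Integrating the tail formula gives

$$
\bar Z:=\mathbb EZ_1=\nu\ln(1+\sqrt\nu),\qquad\operatorname{Var}Z_1\le2\nu^{3/2}.
$$

Set $m_j=43\nu$, $\gamma_j=c_1\varepsilon\sqrt\nu$, and

$$
f_j=\varepsilon\min\Big\{\sqrt\nu,\ \frac{(Z_1-\bar Z/4)_+}{\sqrt\nu},\ (43\nu-Z_0)_+\Big\}.
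$$

Then $f_j\le\varepsilon\sqrt\nu\le\varepsilon\mu\le\Psi$. Each entry of the minimum changes by at most $1$ when one coordinate changes, which gives property 1.

The Paley–Zygmund inequality gives $\Pr[Z_1\ge\bar Z/2]\ge1/21$, and Markov's inequality gives $\Pr[Z_0>42\nu]\le1/42$. So $f_j\ge\varepsilon\sqrt\nu/6$ with probability at least $1/42$. Since $\sqrt\nu=\mu\alpha^{2/3}$, property 2 follows from (9).

If $f_j>0$, then $Z_0\le m_j$ and $A_j\ge N\ln(1+\sqrt\nu)/(4L_0)$. Since $\sqrt\nu\ge\mu^{1/6}\ge y^{-1/18}$, we have $\ln(1+\sqrt\nu)\gtrsim\Lambda_0$. If also $Y(S_j)\le H|S_j|$, then (10) gives

$$
s_j^2\gtrsim H^{-3}\alpha^2\Lambda_0^2/L_0^2=H^{-3}\varepsilon\nu^{3/2}.
$$

On the other hand, $m_j\gamma_j=43c_1\varepsilon\nu^{3/2}$. So (7) and property 3 hold for small $c_1$.

**Small blocks: $\alpha<\mu^{-5/4}$.** Take $\nu=\max\{1/L_0,\ \mu\alpha^{4/5}\}\le1$. Let $E_j$ be the event that exactly one token is marked, that it has $1\le r_k\le2$, and that $Y(B_j)\le14N$.

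The first two conditions hold with probability $\frac\nu6(1-\nu/N)^{N-1}\ge\nu/(6e)$. Given them, the marked token has $\kappa\zeta_k\le3N/(\nu L_0)\le3N$. Each unmarked $\zeta_k$ has conditional mean at most

$$
\mathbb E\min\{\zeta_k,\theta_j\}=\ln(1+\theta_j)\le\ln(K_0L_0)\le2L_0.
$$

The inactive tokens weigh at most $1$ in total. So $Y(B_j)$ has conditional mean at most $N+3N+2N+1\le7N$, and Markov's inequality gives $\pi(E_j)\ge\nu/(12e)$.

Set

$$
\lambda=\min\Big\{\varepsilon,\ \frac\alpha{\nu^2L_0^2}\Big\},\qquad f_j=\lambda\mathbf 1_{E_j},\qquad m_j=1,\qquad\gamma_j=c_1\lambda.
$$

Since $0\le f_j\le\varepsilon\le\Psi$, property 1 holds. On $E_j$ we have $A_j\ge N/(\nu L_0)$. If also $Y(S_j)\le H|S_j|$, the first inequality in (10) gives $s_j^2\ge\lambda/(28H^2)$. So (7) and property 3 hold for small $c_1$.

For property 2 it suffices to show that $\nu\lambda=\min\{\varepsilon\nu,\ \varepsilon\alpha/(\nu y)\}\gtrsim\varepsilon\mu\beta_j$. The first entry is at least $\varepsilon\mu\alpha^{4/5}\ge\varepsilon\mu\beta_j/2$. For the second, note that $\nu\ln(1/\alpha)\le\mu$, because $\ln(1/\alpha)\le L_0$ and $\alpha^{4/5}\ln(1/\alpha)\le1$. Hence

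$$
\frac{\varepsilon\alpha}{\nu y}\ge\frac{\varepsilon\mu\beta_j}{\mu^2y},\qquad\text{and}\qquad\mu^2y=y^{1/3}\ln^{4/3}(e/y)\lesssim1.
$$

In both cases the constant in property 2 does not depend on $H$. ∎
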